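# Nonparametric factorial designs with repeated measurements missing at random: A wild bootstrap for arbitrary patterns and arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based tests are a standard tool for factorial repeated measures designs with ordinal or skewed outcomes. Amro, Konietschke and Pauly proved that wild bootstrap versions of three such tests are asymptotically exact when values are missing completely at random. If values are only missing at random, their type-I error can tend to one. We construct weighted versions for which the bootstrap theorem holds under missingness at random. The patterns may be non-monotone, the probability of a complete record may have any positive lower bound, and the data distribution is arbitrary. The unknown mechanism only has to belong to a class with uniform entropy exponent below two. This class need not be parametric or convex, and its members need not be continuous. The underlying estimator of the relative effects is semiparametrically efficient. The exponent two cannot be increased.

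## 1 Introduction

Longitudinal studies often record scores or counts, for which normal theory is inadequate. Rank procedures suit such data because they need neither moments nor continuity. The same studies usually lose some measurements, and whether a patient attends a visit often depends on the outcomes recorded at other visits.

Brunner, Munzel and Puri (1999) developed Wald-type and ANOVA-type rank statistics for incomplete factorial designs. Amro, Konietschke and Pauly (2024) added a modified ANOVA-type statistic. Their main result, Theorem 4.2, states that a wild bootstrap consistently estimates the null distributions of all three. Rubarth, Pauly and Konietschke (2022) treated hypotheses about relative effects, and Dobler et al. (2026) gave asymptotically exact quasi-randomization tests for them. All of this theory requires values to be missing completely at random (MCAR). Amro et al. and Dobler et al. examine missingness at random (MAR) by simulation.

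Under MAR, Mann–Whitney tests have been adjusted through estimated conditional distributions (Chen, Qin and Tang, 2013) and weighted estimating equations (Chen et al., 2014). The efficiency theory is due to Robins, Rotnitzky and Zhao (1994). For non-monotone patterns, Sun and Tchetgen Tchetgen (2018) model the mechanism parametrically, while Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) study nonparametric estimation of the data distribution.

The results closest to ours concern one missing outcome with fully observed covariates. Liu et al. (2017) attain efficiency under minimal Hölder conditions when the covariate density is bounded above and below. Wang and Shah (2020) allow an arbitrary regression function when the mechanism is sparse logistic. Hirshberg and Wager (2021) restrict the complexity of the regression function instead.

**This paper has four aims:** (i) to extend the bootstrap theorem from MCAR to general MAR, (ii) to do so with a nonparametric mechanism and no regularity of the data distribution, (iii) to cover hypotheses about relative effects with an efficient estimator, and (iv) to determine how large the class of mechanisms may be.

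Following Wang and Shah, we choose the augmentation term of a weighted estimator so that it cancels the bias from the estimated weights. We choose it subject by subject, in the spirit of defensive forecasting (Vovk, Takemura and Shafer, 2005), with chained exponential weights (Gaillard and Gerchinovitz, 2015). For general patterns we can control this term only in $L_r$ with $r$ slightly above two, a gain of the kind found by Meyers (1963). We therefore need to estimate the mechanism faster than $n^{-1/4}$ in a norm close to $L_4$. This is achieved by a multiscale tournament, which builds on estimation by pairwise tests (Birgé, 2006).

Section 2 gives the model and Section 3 the statistics. Section 4 contains the bootstrap theorem, and Section 5 shows that the entropy exponent is sharp. The proofs are in the supplement.

Throughout, $|\cdot|$ is the maximum norm, $Pf=\int f\,dP$ and $\|f\|_t=(P|f|^t)^{1/t}$. Products, quotients and scalar functions of vectors act coordinatewise, and $[x]_\delta$ is truncation to $[-\delta,\delta]$. The letters $c,C$ denote positive constants free of $n$, and $\ell$ denotes a factor $C\log^C n$. All three may change between occurrences.

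## 2 Statistical model and nonparametric hypotheses

There are $a$ groups and $d$ time points. Subject $k=1,\dots,n_i$ of group $i$ has outcomes
$$X_{ik}=(X_{i1k},\dots,X_{idk})\sim P_i,$$
where $P_i$ is any distribution on $\mathcal X^d$ and $\mathcal X\subseteq\mathbb R$ is a known Borel set. A random subset of the coordinates is observed. Subjects, including these subsets, are independent, and identically distributed within groups. Put $n=\sum_i n_i$.

Let $F_{ij}$ be the normalized distribution function of $X_{ijk}$, the mean of its left- and right-continuous versions. The relative effects are
$$p_{ij}=\int H\,dF_{ij},\qquad H=\sum_{i,j}\gamma_{ij}F_{ij}.$$
The known weights $\gamma_{ij}\ge0$ sum to one. They may depend on $n$, provided they converge. For a contrast matrix $\boldsymbol C$ we test $H_0^p:\boldsymbol{Cp}=\boldsymbol 0$. This contains the hypothesis $H_0^F:\boldsymbol{CF}=\boldsymbol 0$ of Amro et al.

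Let $S_1,\dots,S_L$ be the proper subsets of $\{1,\dots,d\}$. For a generic subject, $\Delta_l$ indicates that exactly the coordinates in $S_l$ are observed, and $\Delta_0$ indicates a complete record. A measurable $f:\mathcal X^d\to\mathbb R^L$ is *admissible* if each $f_l$ depends only on the coordinates in $S_l$. For $v\in\mathbb R^L$ write $v_0=1-\sum_{l=1}^Lv_l$.

**Assumption 1.** $n_i/n\to\kappa_i>0$ for every $i$.

**Assumption 2 (MAR).** In each group, $\Pr(\Delta_l=1\mid X)=\pi_l(X)$ for an unknown $\pi\in\Pi$, which may depend on the group. Here $\Pi$ is a known class of admissible functions $v$ with $v_l\ge0$ and $v_0\ge\epsilon$, for some known $\epsilon\in(0,1)$.

**Assumption 3.** For some $K<\infty$ and $\beta\in(0,2)$, the covering numbers satisfy
$$\sup_Q\log N\big(\delta,\{v_l:v\in\Pi\},L_2(Q)\big)\le K\delta^{-\beta},\qquad 0<\delta<1,\quad 1\le l\le L,$$
where $Q$ runs over finitely supported probability measures. For measurability, each member of $\Pi$ is a pointwise limit of a sequence from a countable subclass $\Pi'$.

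Assumption 3 holds in each of the following cases (van der Vaart and Wellner, 1996, Theorems 2.6.7, 2.6.9 and 2.7.1):

- MCAR mechanisms, and all MAR mechanisms on a finite ordinal scale;
- logistic models and threshold rules with unknown thresholds;
- functions $v_l$ in a Hölder ball on a cube, with smoothness above half the size of $S_l$;
- functions $v_l$ that are a constant plus the distribution function of a signed measure of bounded total variation, for any $d$.

Designs without complete records, which Amro et al. allow through fixed patterns, are handled by stratification. Our proofs do not need equal numbers of time points in the groups. Subjects with the same planned schedule can therefore form a group of their own, if Assumption 1 holds for these strata. Estimates for cells that share a distribution are then averaged.

The original statistics have to be modified, as the next example shows.

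**Example 2.1.** Let $a=1$, and let $(X_1,X_2)$ be bivariate normal with standard margins and positive correlation, so that $F_1=F_2$. Delete $X_2$ with probability $0.1$ if $X_1\le0$ and $0.3$ otherwise. This is scenario MAR2 of Amro et al., with the population median as threshold.

The observed values of $X_2$ are strictly stochastically smaller than $X_1$. Hence the difference of the available-case effect estimators has a nonzero limit. The covariance estimator and its bootstrap version have a positive definite limit, and the bootstrap uses ranks centred within cells. The three statistics thus diverge while their critical values stay bounded in probability. The type-I error tends to one.

## 3 Statistics and asymptotics

We describe the construction within one group and mostly omit its index. Put
$$\tau=\epsilon/L,\qquad r=2+\min\{\epsilon\tau/48,\,(2-\beta)/4\},\qquad r'=\frac r{r-1},\qquad q=2r'.$$
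Then $\beta<r'<2$ and $2+\beta<q<4$. Let $\sigma(t)=|t|^{r-2}t$ and
$$\mathcal U=\{v\in\mathbb R^L:\ v_1,\dots,v_L\ge-\tau/4,\ v_0\ge\epsilon/2\}.$$

For a real function $g$ on $\mathcal X^d$ and admissible $v,h$, with $v$ taking values in $\mathcal U$, define
$$u=\frac{g-v^Th}{v_0},\qquad e(g,v,h)=u\boldsymbol 1-h,\qquad \psi(g,v,h)=\Delta_0u+\sum_{l=1}^L\Delta_lh_l .$$
The score $\psi$ is that of Robins et al. (1994). It is computable from the observed part of a record. Since $\pi_0u+\pi^Th=g+(v-\pi)^Te(g,v,h)$, we have
$$E[\psi(g,v,h)\mid X]=g+(v-\pi)^Te(g,v,h),\tag{3.1}$$
$$\psi(g,v,h)=\psi(g,\pi,h)-\frac{\Delta_0}{\pi_0}(\pi-v)^Te(g,v,h).\tag{3.2}$$

**The forecaster.** One sequential rule is used repeatedly. It is specified by finite sets $\mathcal F_s$ of admissible functions and a rate $\eta>0$. After subject $k$ it receives a feedback vector $y_k\in\mathbb R^L$, which is zero unless the record is complete. Before subject $k$ it outputs the admissible function
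$$\bar f_k=\sum_s\frac{\sum_{f\in\mathcal F_s}f\,\exp\{\eta_s\sum_{t<k}f(X_t)^Ty_t\}}{\sum_{f\in\mathcal F_s}\exp\{\eta_s\sum_{t<k}f(X_t)^Ty_t\}},\qquad \eta_s=\eta\,2^{s(1+\beta/2)}.$$

Take $n$ large. In every group, set aside four pilot blocks of $m=\lceil n/\log n\rceil$ subjects. The other $n_i'=n_i-4m$ subjects form the main block. Ties in minimizations are broken by a fixed rule.

**Step 1: candidate mechanisms.** Let $J=\lceil\log_2n\rceil$ and $\delta_s=2^{-s}\tau/8$ for $s=1,\dots,J$. Choose greedily a maximal $\delta_s/4$-separated set $\mathcal N_s\subseteq\Pi'$, for the maximum distance over the complete records of block 1. Put
$$\mathcal L_1=\mathcal N_1,\qquad \mathcal L_s=\{[v-v']_{3\delta_s}:v\in\mathcal N_s,\ v'\in\mathcal N_{s-1}\}\quad(s\ge2).$$
A *candidate* is a tuple in $\mathcal L_1\times\dots\times\mathcal L_J$. We write $v$ for the sum of its entries and $v^{(s)}$ for the sum of the first $s$. A *branch of depth $s$* consists of all candidates with given first $s$ entries.

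Since $\sum_{s\ge2}3\delta_s\le\tau/4$, candidates and their convex combinations take values in $\mathcal U$. The convex hull of a branch of depth $s$ has uniform diameter at most $C2^{-s}$.

**Step 2: a tournament.** Split block 2 into $J$ parts of size $N=\lfloor m/J\rfloor$, and use a new part in each round. A round starts with one survivor in each branch of depth $s$, initially $s=J$. It leaves one survivor in each branch of depth
$$s'=\lfloor\beta s/(q-2)\rfloor<s.$$

Put $\Phi(z)=2^{s'(q-2)}\sum_l|z_l|^q$. Two survivors $v,v'$ in a branch of depth $s'$ are compared by two forecasters with rate $1/\log n$. Their first $s'$ sets are the singletons defining the branch, and the others are $\mathcal L_{s'+1},\dots,\mathcal L_J$. Call their outputs $z_k,z_k'$ and put
$$\bar z_k=\frac{z_k+z_k'}2,\qquad \xi_k=\frac{z_k-z_k'}{\bar z_k+\tau},\qquad e_k=e(0,\bar z_k,\xi_k).$$
Their feedback vectors, evaluated at subject $k$, are
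$$y_k=\frac{\Delta_0}{v_0}\{e_k-2\nabla\Phi(z_k-v)\},\qquad y_k'=\frac{\Delta_0}{v_0'}\{-e_k-2\nabla\Phi(z_k'-v')\}.$$
The result of the comparison is
$$G(v,v')=\sum_{k=1}^N\Big\{\psi(0,\bar z_k,\xi_k)-\frac{\Delta_0}{v_0}\Phi(z_k-v)+\frac{\Delta_0}{v_0'}\Phi(z_k'-v')\Big\}.$$
By construction, $G(v,v')=-G(v',v)$. In each branch keep the survivor $v'$ minimizing $\max_vG(v,v')$. At depth zero, one candidate $w$ remains.

**Theorem 3.1.** *Under Assumptions 1–3, $P|w-\pi|^q\le\ell/n$ with probability tending to one. In particular, $\|w-\pi\|_q=o_p(n^{-1/4})$.*

**Step 3: rank scores.** Let $\tilde F_{ij}$ be the normalized empirical distribution function of the complete records in block 3 of group $i$, with weights proportional to $1/w_0(X_{ik})$. Put $\tilde H=\sum\gamma_{ij}\tilde F_{ij}$. For group $i$ and any cell $b=(i',j')$ define
$$\tilde g_{ib}(x)=\mathbb 1\{i=i'\}\tilde H(x_{j'})-\sum_j\gamma_{ij}\tilde F_b(x_j).$$
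The first term is a weighted mid-rank relative to the pilot sample. The second accounts for the estimation of $H$. Let $g_{ib}$ be the same function with the true distributions and the limiting weights. Steps 4 and 5 are carried out for each $\tilde g=\tilde g_{ib}$.

**Step 4: an initial augmentation.** Enumerate the admissible step functions with rational values on finitely many rational boxes, starting with zero. Let $\mathcal D_n$ contain those of the first $n$ that are bounded by $\log n$. Put
$$A(t,h)=\frac{\Delta_0}{w_0}\{(w+\tau)\sigma(t)\}^Te(\tilde g,w,h).$$
With $\mathbb P_m$ the average over block 4, let
$$\tilde h=\operatorname*{argmin}_{h\in\mathcal D_n}\ \max_{h'\in\mathcal D_n}\ \mathbb P_mA\Big(\frac{h'-h}2,\frac{h'+h}2\Big).$$

**Step 5: sequential augmentation.** Let $s_0=\lceil\sqrt{\log n}\rceil$. On the main block, run the forecaster with rate $n^{-1/2}$ and the sets
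$$\mathcal F_{s_0}=\{[v^{(s_0)}-v'^{(s_0)}]_{12\delta_{s_0}}:v,v'\text{ candidates}\},\qquad \mathcal F_s=\mathcal L_s-\mathcal L_s\quad(s_0<s\le J).$$
The augmentation, feedback and score of subject $k$ are
$$h_k=\tilde h+\sigma^{-1}\Big(\frac{\sqrt n\,\bar f_k}{w+\tau}\Big),\qquad y_k=\frac{\Delta_0}{w_0}e(\tilde g,w,h_k),\qquad Y_k=\psi(\tilde g,w,h_k).$$

Collect the scores of subject $(i,k)$ for all cells $b$ in $\boldsymbol Y_{ik}\in\mathbb R^{ad}$. With sums and averages over the main blocks, put $\boldsymbol Z_{ik}=\boldsymbol Y_{ik}-\bar{\boldsymbol Y}_{i\cdot}$ and
$$\hat{\boldsymbol p}=\int\tilde{\boldsymbol F}\,d\tilde H+\sum_i\bar{\boldsymbol Y}_{i\cdot},\qquad \hat{\boldsymbol V}=\sum_i\frac n{n_i'^2}\sum_k\boldsymbol Z_{ik}\boldsymbol Z_{ik}^T.$$

**Asymptotic distribution.** By Lemma S.2, every bounded $g$ has a unique admissible $h^\circ\in L_2(P)$ with
$$P[f^Te(g,\pi,h^\circ)]=0\quad\text{for all admissible }f\in L_2(P).\tag{3.3}$$
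Let $\boldsymbol Y^\circ_{ik}$ collect the corresponding scores $\psi(g_{ib},\pi,h^\circ_{ib})$, and put $\boldsymbol V=\sum_i\kappa_i^{-1}\operatorname{Cov}(\boldsymbol Y^\circ_{i1})$.

**Theorem 3.2.** *Under Assumptions 1–3 and for all $P_1,\dots,P_a$, we have $\hat{\boldsymbol V}\to\boldsymbol V$ in probability and*
$$\sqrt n(\hat{\boldsymbol p}-\boldsymbol p)=\sum_i\frac{\sqrt n}{n_i'}\sum_k(\boldsymbol Y^\circ_{ik}-E\boldsymbol Y^\circ_{ik})+o_p(1)\ \xrightarrow{d}\ N(\boldsymbol 0,\boldsymbol V).$$

This is the efficient influence function of Robins et al. (1994). Indeed, (3.1) shows that it is a gradient. Equation (3.3) says that $h_l^\circ=E[u\mid X_{S_l}]$, so $\psi(g,\pi,h^\circ)$ is the conditional expectation of $u(X)$ given the observed record. After centring it therefore lies in the tangent space, even if $\pi$ is known.

With $\boldsymbol T=\boldsymbol C^T(\boldsymbol{CC}^T)^+\boldsymbol C$, the Wald-type, ANOVA-type and modified ANOVA-type statistics are
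$$T_W=n\hat{\boldsymbol p}^T\boldsymbol C^T(\boldsymbol C\hat{\boldsymbol V}\boldsymbol C^T)^+\boldsymbol C\hat{\boldsymbol p},\qquad T_A=\frac{n\hat{\boldsymbol p}^T\boldsymbol T\hat{\boldsymbol p}}{\operatorname{tr}(\boldsymbol T\hat{\boldsymbol V})},$$
$$T_M=n\hat{\boldsymbol p}^T\boldsymbol C^T(\boldsymbol C\operatorname{diag}(\hat{\boldsymbol V})\boldsymbol C^T)^+\boldsymbol C\hat{\boldsymbol p}.$$

## 4 Wild bootstrap approach

Draw independent Rademacher signs $W_{ik}$ and put $\boldsymbol Z^*_{ik}=W_{ik}\boldsymbol Z_{ik}$. Let $\hat{\boldsymbol p}^*=\sum_i\bar{\boldsymbol Z}^*_{i\cdot}$, and compute $\hat{\boldsymbol V}^*$ as above with $\boldsymbol Z^*_{ik}$ in place of $\boldsymbol Y_{ik}$. These give $T_W^*$, $T_A^*$ and $T_M^*$. Steps 1–5 are not repeated.

**Theorem 4.1.** *Under Assumptions 1–3, the conditional law of $\sqrt n\hat{\boldsymbol p}^*$ given the data converges weakly to $N(\boldsymbol 0,\boldsymbol V)$ in probability. Moreover, $\hat{\boldsymbol V}^*\to\boldsymbol V$ in probability.*

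For $T\in\{T_W,T_A,T_M\}$, let $T^0$ be the statistic with $\hat{\boldsymbol p}-\boldsymbol p$ in place of $\hat{\boldsymbol p}$. Under $H_0^p$, and hence under $H_0^F$, we have $T^0=T$. Let $\phi^*$ be the test that rejects when $T$ exceeds the conditional $(1-\alpha)$-quantile of $T^*$, where $0<\alpha<1$. Our main result is the following.

**Theorem 4.2.** *Let Assumptions 1–3 hold and let $P_1,\dots,P_a$ be any distributions with $\boldsymbol{CVC}^T\ne\boldsymbol 0$. For $T_W$ assume that $\operatorname{rank}(\boldsymbol{CVC}^T)=\operatorname{rank}(\boldsymbol C)$, and for $T_M$ that $\boldsymbol V$ has a positive diagonal. Then, under null hypotheses and alternatives alike,*
$$\sup_x\big|\Pr(T^*\le x\mid\text{data})-\Pr(T^0\le x)\big|\xrightarrow{p}0.$$
*Moreover, $E\phi^*\to\alpha$ under $H_0^p$, and $E\phi^*\to1$ if $\sqrt n|\boldsymbol{Cp}|\to\infty$.*

The tests also detect local alternatives. Replace $P_i$ by $(1+n^{-1/2}\chi_i)P_i$, with $\chi_i$ bounded and centred, and let $\boldsymbol p$ keep its unperturbed value. Theorem 3.2, (3.1) and Le Cam's third lemma give
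$$\sqrt n(\hat{\boldsymbol p}-\boldsymbol p)\xrightarrow{d}N\Big(\big(\textstyle\sum_iP_i[g_{ib}\chi_i]\big)_b,\ \boldsymbol V\Big).\tag{4.1}$$
By contiguity, $\hat{\boldsymbol V}$ and the critical values keep their limits.

## 5 Sharpness of the entropy exponent

Let $a=1$ and $d=2$. Take $X_1$ uniform on $[0,1]$ and $X_2=(B+U)/2$. Here $B$ is Bernoulli with conditional mean $\mu(X_1)$, and $U$ is uniform and independent of $(X_1,B)$. We always observe $X_1$, and we observe $X_2$ with probability $\rho(X_1)$. Then $F_1=F_2$ exactly when $\int\mu=1/2$.

For $0<\nu\le1$, let $\Theta_\nu$ consist of the pairs $(\rho,\mu)\in C^\nu[0,1]\times C[0,1]$ with
$$\|\rho-\tfrac12\|_{C^\nu}<\tfrac14,\qquad\|\mu-\tfrac12\|_\infty<\tfrac14,\qquad\textstyle\int\mu=\tfrac12 .$$
These mechanisms have entropy exponent $1/\nu$. Consider the requirement
$$\limsup_nE_{\rho,\mu}\phi_n\le\alpha<\liminf_nE_{\rho,\,\mu+n^{-1/2}}\phi_n\qquad\text{for all }(\rho,\mu)\in\Theta_\nu.\tag{5.1}$$

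**Theorem 5.1.** *If $\nu>1/2$, the bootstrap ANOVA-type test with $\boldsymbol C=(-1,1)$ satisfies (5.1). If $\nu<1/2$, no sequence of tests does.*

The threshold and the mixtures in the proof come from the minimax bound of Robins et al. (2009). Since Theorem 4.2 is pointwise, we add a Baire category argument, a device used for testing problems by Dembo and Peres (1994).

## 6 Summary

With suitably weighted rank scores, the wild bootstrap theorem holds under general MAR and for every data distribution, subject to the nondegeneracy conditions of Theorem 4.2. Entropy exponent below two is sufficient, and no larger exponent is. The boundary case is left open.

The method needs a class $\Pi$ and a bound $\epsilon$, and its candidate sets can be exponentially large. The results are asymptotic. Fast algorithms and small-sample behaviour have not been studied here.

## Supplementary material: Proofs

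**Lemma S.1.** *Let $v\in\mathcal U$, $h\in\mathbb R^L$, $M\in(0,\infty]$ and $\sigma_M(t)=t(|t|\wedge M)^{r-2}$. Then*
$$\{(v+\tau)h\}^Te(0,v,h)\le-\tfrac\tau4|h|^2,\tag{S.1}$$
$$\{(v+\tau)\sigma_M(h)\}^Te(0,v,h)\le-\tfrac\tau8|h|^2(|h|\wedge M)^{r-2}.\tag{S.2}$$

*Proof.* The negative of the left side of (S.1) is
$$\sum_l(v_l+\tau)h_l^2+\frac{(v^Th+\tau\boldsymbol 1^Th)\,v^Th}{v_0}\ \ge\ \frac{3\tau}4\sum_lh_l^2-\frac{\tau^2(\boldsymbol 1^Th)^2}{4v_0}\ \ge\ \frac\tau4\sum_lh_l^2.$$
For $h\neq0$ write $\sigma_M(h)=(|h|\wedge M)^{r-2}(h+z)$. With $t=|h_l|/|h|$,
$$|z_l|\le|h|\,t(1-t^{r-2})\le(r-2)|h|.$$
On $\mathcal U$ we have $\sum_{l\ge1}|v_l|\le1$, so $|e(0,v,h)|\le3|h|/\epsilon$ and $\sum_{l\ge1}(v_l+\tau)\le2$. The contribution of $z$ is thus at most $6(r-2)|h|^2/\epsilon\le\tau|h|^2/8$. ∎

**Lemma S.2.** *For bounded $g$, equation (3.3) has a unique admissible solution $h^\circ\in L_2(P)$, and $h^\circ\in L_r(P)$.*

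*Proof.* On the admissible functions in $L_2(P)$, the form $(h,f)\mapsto-P[\{(\pi+\tau)f\}^Te(0,\pi,h)]$ is bounded, and it is coercive by (S.1). Multiplication by $\pi+\tau$ is a bijection of this space. As $e(g,\pi,h)=e(0,\pi,h)+\boldsymbol 1g/\pi_0$, the Lax–Milgram theorem gives existence and uniqueness.

Now take $f=(\pi+\tau)\sigma_M(h^\circ)$ in (3.3), with $M<\infty$. By (S.2) and $r\le3$,
$$P[|h^\circ|^2(|h^\circ|\wedge M)^{r-2}]\le C\,P|h^\circ|^{r-1}<\infty.$$
Let $M\to\infty$. ∎

**Lemma S.3.** *Let the forecaster use sets $\mathcal F_s$, $s_1\le s\le J$, with $\log\#\mathcal F_s\le2^{\beta s}\ell$ and members bounded by $C2^{-s}$. For every feedback sequence and every $f\in\sum_s\mathcal F_s$,*
$$\sum_k(f-\bar f_k)(X_k)^Ty_k\le C\,2^{-s_1(1-\beta/2)}\Big(\frac\ell\eta+\eta\sum_k|y_k|^2\Big).$$

*Proof.* Let $\bar f_{k,s}$ be the $s$th summand of $\bar f_k$. By Hoeffding's lemma, the logarithm of its denominator increases in step $k$ by at most
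$$\eta_s\bar f_{k,s}(X_k)^Ty_k+C\eta_s^22^{-2s}|y_k|^2.$$
It starts at $\log\#\mathcal F_s$ and ends at no less than $\eta_s\sum_kf_s(X_k)^Ty_k$, for any $f_s\in\mathcal F_s$. Divide by $\eta_s$ and sum over $s$. ∎

**Lemma S.4.** *We have $\log\#\mathcal L_s\le2^{\beta s}\ell$. With probability tending to one there is a candidate $v^\circ$, determined by block 1 and $\pi$, with $P|v^\circ-\pi|^{r'}\le\ell/n$.*

Since $v^\circ-\pi$ is bounded, the same bound holds for the powers $2$ and $q$.

*Proof.* A class $\delta$-shatters a set of points if, relative to some fixed levels, it realizes every sign pattern on them with margin $\delta$. We use Lemma 3.5 of Alon et al. (1997): if a $[0,1]$-valued class $\delta/4$-shatters at most $D$ points, then on any $k$ points it has a maximum-norm $\delta$-cover of log-cardinality at most $C(1+D)\log^2(2k/\delta)$.

Suppose a coordinate class of $\Pi$ $\delta$-shatters $D$ points. The Varshamov–Gilbert bound gives $e^{D/8}$ functions at mutual $L_2$ distance at least $\delta$ under the uniform law on these points. Assumption 3 then implies $D\le C\delta^{-\beta}$. Hence on any $2m$ points, $\Pi$ has a $\delta_s/10$-cover of log-cardinality at most $C2^{\beta s}\log^2n$. This proves the first claim.

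Put $\varepsilon_s=2^{\beta s}\log^3n/m$. Consider the event that some $v\in\Pi'$ satisfies $\Delta_0|v-\pi|\le\delta_s/2$ on block 1, although $\Pr(\Delta_0|v-\pi|>\delta_s)>\varepsilon_s$. We bound its probability by the usual symmetrization.

Draw a second sample of size $m$. On the event, by Chebyshev's inequality, it has at least $m\varepsilon_s/2$ records with $\Delta_0|v-\pi|>\delta_s$, with conditional probability at least $1/2$. Then some member $v'$ of the cover on both samples has $\Delta_0|v'-\pi|>3\delta_s/4$ for at least $m\varepsilon_s/2$ records, all in the second sample. Under independent random swaps of paired records, this has probability at most $2^{-m\varepsilon_s/2}$ for each $v'$. The event therefore has probability at most
$$2\exp(C2^{\beta s}\log^2n)\,2^{-m\varepsilon_s/2}.$$
The sum of these bounds over $s\le J$ tends to zero.

Choose $\pi^s\in\mathcal N_s$ within $\delta_s/2$ of $\pi$ on the complete records of block 1. Since $\pi_0\ge\epsilon$, with probability tending to one $P(|\pi^s-\pi|>\delta_s)\le\varepsilon_s/\epsilon$ for all $s$. Define
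$$v^\circ=\pi^1+\sum_{s=2}^J[\pi^s-\pi^{s-1}]_{3\delta_s}.$$
For given $x$, let $s$ be the first index with $|\pi^s-\pi|(x)>\delta_s$, and $s=J$ if there is none. No truncation is active before $s$, so $|v^\circ-\pi|(x)\le C2^{-s}$. As $r'>\max(1,\beta)$,
$$P|v^\circ-\pi|^{r'}\le C2^{-Jr'}+C\sum_s2^{-sr'}\varepsilon_s\le\ell/n.\qquad∎$$

*Proof of Theorem 3.1:*

Work on the event of Lemma S.4. Fix a round and condition on all earlier data. Let $v,v'$ be survivors in the branch of depth $s'$ that contains $v^\circ$. Any difference $z$ of two members of its convex hull satisfies $|z|\le C2^{-s'}$. Because $2<q<4$,
$$c|z|^4\le\Phi(z)\le C|z|^2,\qquad|\nabla\Phi(z)|^2\le C\Phi(z).\tag{S.3}$$
Here and below, the constants and the factors $\ell$ do not depend on the round.

Convexity of $\Phi$ and Lemma S.3, applied to the first forecaster and $f=v^\circ$, give
$$\sum_k\frac{\Delta_0}{v_0}\big\{(v^\circ-z_k)^Te_k+2\Phi(z_k-v)-2\Phi(v^\circ-v)\big\}\le\ell+\frac{C_1}{\log n}\sum_k|y_k|^2.$$
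Hence $G(v,v')\ge\sum_kU_k-\ell$, where
$$U_k=\psi(0,\bar z_k,\xi_k)+\frac{\Delta_0}{v_0}(v^\circ-z_k)^Te_k+\frac{\Delta_0}{v_0}\{\Phi(z_k-v)-2\Phi(v^\circ-v)\}+\frac{\Delta_0}{v_0'}\Phi(z_k'-v')-\frac{C_1|y_k|^2}{\log n}.$$
Introduce the bounded functions
$$Q_k=|z_k-z_k'|^2+\Phi(z_k-v)+\Phi(z_k'-v'),\qquad R=\Phi(v^\circ-v)+|v^\circ-\pi|^2.$$

By (3.1), given $X_k$ and the past, the first two terms of $U_k$ have total mean
$$(\bar z_k-z_k)^Te_k+(v^\circ-\pi)^Te_k+\Big(\frac{\pi_0}{v_0}-1\Big)(v^\circ-z_k)^Te_k.$$
Since $\bar z_k-z_k=-(\bar z_k+\tau)\xi_k/2$, the first summand is at least $c|z_k-z_k'|^2$ by (S.1). The other two are bounded in absolute value by
$$C|z_k-z_k'|\,\big\{|v^\circ-\pi|+|v^\circ-v|\,(|v^\circ-v|+|z_k-v|)\big\}.$$
By Young's inequality and (S.3), this is at most $\vartheta Q_k+C_\vartheta R$ for any $\vartheta>0$.

The ratios $\pi_0/v_0$ and $\pi_0/v_0'$ lie in $[c,C]$, and $|y_k|^2\le CQ_k$. Thus for small $\vartheta$ and large $n$,
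$$E[U_k\mid\text{past}]\ge c\,PQ_k-C\,PR,\qquad E[U_k^2\mid\text{past}]\le C(PQ_k+PR),\qquad|U_k|\le C.$$
Also $Q_k\ge c\,\Phi(v-v')$ by (S.3). Using $e^x\le1+x+x^2$ for $|x|\le1$, we find a constant $\theta>0$ with
$$E[e^{-\theta U_k}\mid\text{past}]\le\exp\{-c\,P\Phi(v-v')+C\,PR\}.$$
Iterating and applying Markov's inequality shows that, with probability at least $1-e^{-t}$,
$$G(v,v')\ge cN\,P\Phi(v-v')-\Xi,\qquad \Xi=CN\,PR+Ct+\ell.\tag{S.4}$$

Now let $v$ be the survivor of the branch of depth $s$ containing $v^\circ$. There are at most $\exp(2^{\beta s}\ell)$ survivors. For a suitable $t=2^{\beta s}\ell$, (S.4) therefore holds for all competitors $v'$ with probability at least $1-1/n$. Antisymmetry then gives $\max_{v'}G(v',v)\le\Xi$. The winner $v^+$ consequently satisfies $G(v,v^+)\le\Xi$, and (S.4) yields $cN\,P\Phi(v-v^+)\le2\Xi$.

Since $2^{s'(q-2)}\ge2^{\beta s}/4$ and $P|v^\circ-\pi|^2\le\ell/n$, we conclude that
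$$P|v^+-v^\circ|^q\le C\,P|v-v^\circ|^q+\ell/n.$$
In the first round $v=v^\circ$. The depth decreases geometrically, so there are $O(\log\log n)$ rounds, and the product of the constants is at most a power of $\log n$. Hence $P|w-v^\circ|^q\le\ell/n$ with probability tending to one. Lemma S.4 completes the proof. ∎

*Proof of Theorem 3.2:*

**A) Linearization.** For finite signed measures put
$$\langle\mu,\mu'\rangle=\iint\big(\mathbb 1\{x<y\}+\tfrac12\mathbb 1\{x=y\}\big)\,d\mu(x)\,d\mu'(y).$$
For probability measures, $\langle\mu,\mu'\rangle+\langle\mu',\mu\rangle=1$. Bilinearity gives
$$p_b=\int\tilde F_b\,d\tilde H+\sum_iP_i\tilde g_{ib}+\langle\tilde H-H,\tilde F_b-F_b\rangle.\tag{S.5}$$

Condition on blocks 1 and 2. Let $F^w_{ij}$ be the $j$th margin of the probability measure proportional to $(\pi_0/w_0)P_i$. By Theorem 3.1, its total variation distance from $F_{ij}$ is $o_p(n^{-1/4})$. Up to a factor $1+o_p(1)$, the measure $\tilde F_{ij}-F_{ij}^w$ is the average over block 3 of
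$$\frac{\Delta_0}{w_0(X_{ik})}(\delta_{X_{ijk}}-F^w_{ij}),$$
where $\delta_x$ is the point mass at $x$. These measures are centred, bounded in total variation, and independent across subjects.

Split both arguments of the last term of (S.5) at $F^w$. The product of the two deterministic parts is $o_p(n^{-1/2})$. By their variances, the mixed terms are $o_p(m^{-1/2}n^{-1/4})$. The remaining term is a bounded degenerate V-statistic and is $O_p(1/m)$. The last term of (S.5) is therefore $o_p(n^{-1/2})$.

The same decomposition gives $\int(\tilde F_b-F_b)^2dF_{b'}=o_p(1)$ for all cells $b,b'$. By boundedness, $\|\tilde g_{ib}-g_{ib}\|_r=o_p(1)$.

**B) The initial augmentation.** Fix $i,b$ and omit them. Put
$$\zeta(h)=\Big\|\frac{\pi_0}{w_0}e(\tilde g,w,h)-e(g,\pi,h^\circ)\Big\|_r.$$
By part A, Theorem 3.1, Lemma S.2 and dominated convergence, $\zeta(h)\le C\|h-h^\circ\|_r+o_p(1)$ uniformly in $h$.

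Let $t,h$ be bounded and admissible. Write $e(\tilde g,w,h+t)=e(0,w,t)+e(\tilde g,w,h)$. Apply (S.2) to the first term, and (3.3) with Hölder's inequality to the second. For the expectation over a new subject this gives
$$EA(t,h+t)\le-c\|t\|_r^r+C\|t\|_r^{r-1}\zeta(h)\le-c\|t\|_r^r+C\zeta(h)^r.\tag{S.6}$$

By Hoeffding's inequality, the averages in Step 4 are uniformly within $o_p(1)$ of their expectations. Choose $h^\dagger\in\mathcal D_n$ with $\|h^\dagger-h^\circ\|_r\to0$. By (S.6), the criterion of Step 4 is at most $o_p(1)$ at $h^\dagger$, and hence at $\tilde h$.

The averaged function is antisymmetric in $(h,h')$. Taking $h'=h^\dagger$ and using (S.6) again, the criterion at $\tilde h$ is at least $c\|\tilde h-h^\dagger\|_r^r-o_p(1)$. Thus $\|\tilde h-h^\circ\|_r$ and $\zeta(\tilde h)$ are $o_p(1)$.

**C) Cancellation of the bias.** Put $D=\pi-w$. Let $f\in\sum_s\mathcal F_s$ be obtained from $v^\circ-w$ by truncating $v^{\circ(s_0)}-w^{(s_0)}$ at $12\delta_{s_0}$. Then $f=v^\circ-w$ unless $|v^\circ-w|>6\delta_{s_0}$. Markov's inequality, Theorem 3.1 and Lemma S.4 give, with probability tending to one,
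$$\|D-f\|_{r'}+\|D\|_q^2\le(2^{qs_0}\ell/n)^{1/r'}=o(n^{-1/2}).\tag{S.7}$$
The last step uses $r'<2$ and $2^{s_0}=n^{o(1)}$.

Let $E'$ denote expectation given all pilot blocks. From now on write
$$t_k=h_k-\tilde h,\qquad e_k=e(\tilde g,w,h_k)(X_k),\qquad \Lambda=\frac1n\sum_kE'\|t_k\|_r^r.$$
Each $t_k$ is determined by the past and is bounded for fixed $n$, so $\Lambda<\infty$. Moreover,
$$\frac1n\sum_kE'|e_k|^r\le C(1+\|\tilde h\|_r^r+\Lambda).\tag{S.8}$$

By the definition of $h_k$, we have $\bar f_k(X_k)^Ty_k=n^{-1/2}A(t_k,\tilde h+t_k)$. The sets $\mathcal F_s$ are symmetric, so Lemma S.3 applies to both $f$ and $-f$. Taking expectations and using (S.6) and (S.8),
$$\frac1{\sqrt n}E'\Big|\sum_kf(X_k)^Ty_k\Big|+c\Lambda\le C\zeta(\tilde h)^r+C2^{-s_0(1-\beta/2)}\big(\ell+\|\tilde h\|_r^r+\Lambda\big).$$
Since $2^{-s_0(1-\beta/2)}\ell\to0$, the term $\Lambda$ on the right can be absorbed. Therefore
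$$\Lambda=o_p(1),\qquad\sum_kf(X_k)^Ty_k=o_p(\sqrt n),\tag{S.9}$$
and the left side of (S.8) is $O_p(1)$.

**D) Conclusion.** By (3.2),
$$\big|Y_k-\psi(\tilde g,\pi,h_k)+f(X_k)^Ty_k\big|\le C(|D-f|+|D|^2)(X_k)\,|e_k|.$$
Hölder's inequality with $q=2r'$, together with (S.7)–(S.9), gives
$$\sum_kY_k=\sum_k\psi(\tilde g,\pi,h_k)+o_p(\sqrt n).$$

Next, $\psi(\tilde g,\pi,h_k)-Y_k^\circ=\psi(\tilde g-g,\pi,h_k-h^\circ)$. Given the past, this has mean $P(\tilde g-g)$ by (3.1). Its conditional second moment is at most $C(\|\tilde g-g\|_2^2+\|h_k-h^\circ\|_2^2)$. By parts A and B and (S.9), the average of the $E'$-expectations of these bounds is $o_p(1)$. Orthogonality of martingale differences yields
$$\sum_k(Y_k-P\tilde g)=\sum_k(Y_k^\circ-Pg)+o_p(\sqrt n).$$
Together with (S.5) and the central limit theorem, this proves the expansion and the normal limit.

Finally, (3.2) gives $|Y_k-\psi(\tilde g,\pi,h_k)|\le C|D(X_k)||e_k|$. As $D$ is bounded, $\|D\|_{2r/(r-2)}=o_p(1)$. Hölder's inequality and the second moment bound above imply
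$$\frac1n\sum_{i,k}|\boldsymbol Y_{ik}-\boldsymbol Y^\circ_{ik}|^2=o_p(1).\tag{S.10}$$
The law of large numbers for the $\boldsymbol Y^\circ_{ik}$ now gives $\hat{\boldsymbol V}\to\boldsymbol V$. ∎

*Proof of Theorem 4.1:*

Given the data, $\sqrt n\hat{\boldsymbol p}^*$ is a sum of independent centred vectors and has covariance $\hat{\boldsymbol V}$. By (S.10) and square integrability of $\boldsymbol Y^\circ_{ik}$, we have $\max_{i,k}|\boldsymbol Z_{ik}|=o_p(\sqrt n)$. The Lindeberg theorem, applied along almost surely convergent subsequences, gives the first claim. The second follows from $\bar{\boldsymbol Z}^*_{i\cdot}=O_p(n^{-1/2})$ and
$$\hat{\boldsymbol V}^*=\hat{\boldsymbol V}-\sum_i\frac n{n_i'}\bar{\boldsymbol Z}^*_{i\cdot}\bar{\boldsymbol Z}^{*T}_{i\cdot}.\qquad∎$$

*Proof of Theorem 4.2:*

With probability tending to one, the matrices inverted in $T_W$, $T_M$ and their bootstrap versions have rank equal to $\operatorname{rank}(\boldsymbol C)$, as do their limits. Their Moore–Penrose inverses therefore converge. For $T_A$ we have $\operatorname{tr}(\boldsymbol{TV})>0$.

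By Theorems 3.2 and 4.1, $T^0$ and, conditionally, $T^*$ have the same limit. It is a nonzero combination of independent $\chi_1^2$ variables with nonnegative coefficients. Its distribution function is continuous, and strictly increasing on $(0,\infty)$. Pólya's theorem gives uniform convergence. The critical values converge too, so the asymptotic level is $\alpha$.

Finally, $T\ge cn|\boldsymbol C\hat{\boldsymbol p}|^2$ with probability tending to one, which proves consistency. ∎

*Proof of Theorem 5.1:*

Let $\nu>1/2$. Assumptions 1–3 hold, and $\boldsymbol{CVC}^T>0$ because of the independent term $U$. The alternative corresponds to $\chi=(B-\mu)/\{\mu(1-\mu)\}$. In (4.1), the contrast has mean $E[(X_2-X_1)\chi]=1/2$. The test is asymptotically a two-sided normal test, so (5.1) holds.

Let $\nu<1/2$ and suppose that (5.1) holds. For integers $M,M'\ge16$, consider the relatively closed set of pairs in $\Theta_\nu$ satisfying
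$$E_{\rho,\mu}\phi_n\le\alpha+1/M,\qquad E_{\rho,\,\mu+n^{-1/2}}\phi_n\ge\alpha+2/M\qquad\text{for all }n\ge M'.$$
These sets cover $\Theta_\nu$, which is open in a complete metric space. By Baire's theorem, one of them, $\mathcal E$, has an interior point $(\rho,\mu)$.

Choose integers $I=I_n$ with $n/I\to0$ and $I^\nu/\sqrt n\to0$. Divide $[0,1]$ into $I$ equal intervals. For $z\in\{-1,1\}^I$, let $\varphi_z(x)=z_j\sin(2\pi Ix)$ on the $j$th interval. For a small fixed $t>0$ define
$$\theta_z=(\rho,\ \mu+t\varphi_z),\qquad\theta_z'=\Big(\rho(1+t_n\varphi_z),\ \mu+n^{-1/2}+\frac{t\varphi_z}{1+t_n\varphi_z}\Big).$$
The integral $\int\varphi_z/(1+t_n\varphi_z)=-t_n/2+O(t_n^3)$ does not depend on $z$. We can therefore choose $t_n=O(n^{-1/2})$ so that the second component of $\theta_z'$ integrates to $1/2$. Since $\|\varphi_z\|_{C^\nu}\le CI^\nu$, both pairs lie in $\mathcal E$ for all $z$ and large $n$.

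Let $\theta_z^+$ be $\theta_z$ with $n^{-1/2}$ added to its second component. Then $\phi_n$ has mean at least $\alpha+2/M$ under every $\theta_z^+$, and at most $\alpha+1/M$ under every $\theta_z'$.

Mix both families over uniform $z$ and condition on the values of $X_1$, whose law is common to all models. The variable $U$ is uninformative, so a subject has three relevant outcomes: missing, observed with $B=0$, or observed with $B=1$. Under $\theta_z^+$ and $\theta_z'$, their probabilities are bounded below and differ by $O(t_n)$. They are affine in the sign of the subject's interval and have the same constant terms.

Both mixtures factor over the intervals. For an interval with $k$ subjects, the factors coincide if $k\le1$, and otherwise have squared Hellinger distance at most $C^kt_n^2$. The total squared distance is thus at most
$$t_n^2\,I\sum_{k\ge2}\frac{(Cn/I)^k}{k!}=O(n/I)\to0.$$
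This contradicts the gap $1/M$ between the means of $\phi_n$. ∎
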